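# Estimating effective conductivity when the conductor can vanish

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the effective tensor of a periodic scalar conductor in dimension $d\ge2$ from $n$ independent locations sampled in proportion to its conductivity. The mean conductivity is known, but no positive lower bound is assumed. For every nonzero symmetric tensor contrast, uniformly consistent estimation over a sufficiently large nonnegative $C^s$ ball is possible exactly when $s\ge2$. For $s>2$ the minimax rate is $n^{-\beta}$ up to logarithmic factors, where

$$\beta=\frac{s}{s+2d-2}\,\min\Big\{\frac{s-2}{s+d},\ \frac{s}{3s+2d-2}\Big\}.$$

This exponent is below $1/3$ at every smoothness. A single estimator attains it over any bounded range of $s$. On the same balls we determine, up to logarithms, the modulus of continuity of the effective tensor in the supremum norm. The least favorable media consist of a long conducting coil in series with a leaking barrier.

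## 1 Degenerate cell problem and statistical results

Schubr [1] showed that contrasts of the effective tensor can be estimated from spatial samples at the minimax rate $n^{-\min(1/2,\,4s/(4s+d))}$, provided the Hölder conductivity has a fixed positive lower bound. A medium with pores or cracks has no such bound. Its barriers control the current, and they are the places that this sampling scheme visits least. We ask what can be estimated once the lower bound is removed.

Two effects appear. A thin barrier can leak by an amount that the sample does not reveal. A channel winding many times through the period cell can put a large voltage across that barrier. Together they determine the polynomial rate.

Throughout, $d\ge2$. Let $\mathcal F_s^0$ be the set of densities $f\ge0$ on the unit torus $\mathbb T^d$ with $\|f\|_{C^s}\le B$. At integer $s$ the norm uses classical derivatives. We assume $B\ge B_0(s,d)$, a constant fixed by the construction in Section 5. Only the lower bounds need this assumption. The observations are $n$ independent points with density $f$.

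For any bounded $f\ge0$ put

$$e^\top K_fe=\inf_{\phi\in H^1(\mathbb T^d)}\int_{\mathbb T^d}f\,|e+\nabla\phi|^2. \tag{1}$$

This is the usual effective tensor of the periodic measure $f\,dx$ [2]. It is monotone and homogeneous of degree one in $f$, and $K_{f+\epsilon}\downarrow K_f$ as $\epsilon\downarrow0$ for each fixed $f$. Define

$$\theta=\frac{s}{s+2d-2},\qquad \lambda=\min\Big\{\frac{s-2}{s+d},\frac{s}{3s+2d-2}\Big\},\qquad \mu=\min\Big\{1-\frac2s,\frac12\Big\}.$$

**Theorem 1.** *Fix a nonzero real symmetric matrix $C$. Let $T_C(f)=\operatorname{tr}(CK_f)$ and*

$$\mathfrak R_n=\inf_{\widehat T}\sup_{f\in\mathcal F^0_s}\big(\mathbb E_f|\widehat T-T_C(f)|^2\big)^{1/2}.$$

*If $0<s<2$, then $\inf_n\mathfrak R_n>0$. If $s=2$, then $(\log n)^{-6/d}\lesssim\mathfrak R_n\lesssim(\log n)^{-1/d}$. If $s>2$, there is $\kappa=\kappa(s,d)$ such that*

$$n^{-\theta\lambda}(\log n)^{-\kappa}\lesssim\mathfrak R_n\lesssim n^{-\theta\lambda}(\log n)^{\kappa}.$$

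*Given $B$ and $s_+<\infty$, one estimator attains these upper bounds for every $s\in[2,s_+]$.*

The exponent $\theta\lambda$ increases to $1/3$ as $s\to\infty$, so root-$n$ risk is never attained. In the plane, the two branches of $\lambda$ meet at $s=(3+\sqrt{17})/2$. Below that value our least favorable barrier is branched and fills a fixed fraction of the cell. Above it the barrier is flat.

The lower bounds also hold over the strictly positive members of the class. Indeed, $(f+\epsilon)/(1+\epsilon)$ approximates both the law and the tensor of $f$. We do not determine the exact logarithmic factors, and we make no claim of computational efficiency.

The deterministic problem has the same threshold and a different exponent.

**Theorem 2.** *Let $\Omega(\epsilon)$ be the supremum of $\|K_f-K_g\|$ over $f,g\in\mathcal F_s^0$ with $\|f-g\|_\infty\le\epsilon$. If $0<s<2$, then $\Omega(\epsilon)$ does not tend to zero with $\epsilon$. If $s=2$, then $|\log\epsilon|^{-6/d}\lesssim\Omega(\epsilon)\lesssim|\log\epsilon|^{-1/d}$. If $s>2$, then for some $\kappa=\kappa(s,d)$,*

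$$\epsilon^{\theta\mu}|\log\epsilon|^{-\kappa}\lesssim\Omega(\epsilon)\lesssim\epsilon^{\theta\mu}|\log\epsilon|^{\kappa}.$$

*The same statements hold for $\sup_{f\in\mathcal F_s^0}\|K_{f+\epsilon}-K_f\|$.*

The common factor $\theta$ comes from the cost of restricting (1) to bounded potentials.

**Theorem 3.** *Let $s>0$, $F\ge0$, $\|F\|_{C^s}\le B$, $|e|=1$ and $0<w\le1/2$. There is $\phi\in H^1(\mathbb T^d)$ with*

$$\|\phi\|_\infty\lesssim w^{1-d}|\log w|^{2d},\qquad \int F|e+\nabla\phi|^2-e^\top K_Fe\lesssim w^s.$$

*Conversely, for every small $w$ there is $F\in\mathcal F_s^0$ for which, at $e=e_1$, every $\phi$ with $\|\phi\|_\infty\le cw^{1-d}$ has excess energy at least $cw^s$.*

Homogenization without uniform ellipticity is studied in [2, 3, 4]. In particular, Hairer and Pardoux [3] identify the range of the effective matrix from loops in the conducting region, an idea that we use in Section 5. We know of no earlier sharp modulus of continuity over nonnegative smooth coefficients.

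The closest statistical precedent is the work of Han, Jiao, Weissman and Wu [5]. They show that removing a lower bound on the density changes the minimax rate for entropy, and their upper bound covers $s\le2$. Pointwise estimation at low densities is treated in [6]. Our functional is nonlocal, and its polynomial regime begins only above $s=2$. Estimating functionals of a positive conductivity from a noisy potential is a different experiment [7].

Implicit constants depend only on $s,d,B,C$ and $s_+$. The letters $A$ and $c$ denote large and small constants of this kind. Asymptotic bounds are for large $n$ and small $\epsilon$. In Sections 2–4 we fix a unit vector $e$ and write $k(F)=e^\top K_Fe$.

## 2 Bounded potentials

Following Yomdin [8], we replace the coefficient by its Taylor polynomials on small cubes. The complexity of a semialgebraic set bounds the number and degrees of its defining polynomials, and not their coefficients.

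We use two published results.

- For sets of bounded complexity, the number of connected components is bounded. Projections, derivatives and cylindrical decompositions again have bounded complexity [9].
- The Yomdin–Gromov lemma, in the form of [10, Theorem 1], covers a semialgebraic set $X\subset[0,1]^m$ of dimension $j$ by semialgebraic $C^1$ maps $(0,1)^j\to X$ with first partial derivatives bounded by one. Their number and complexity are bounded in terms of $m$ and the complexity of $X$.

**Lemma 4.** *Let $X\subset[0,1]^m$ be semialgebraic of bounded complexity, and let $0<\eta\le1/2$. Outside a set of volume $\eta$, it is covered by $O(|\log\eta|^{m-1})$ maps $\Phi:(0,1)^m\to X$ of class $C^1$ with the following properties. The derivative $D\Phi$ is bounded, the fibers have $O(1)$ points, and*

$$0<\sup|\det D\Phi|\lesssim\inf|\det D\Phi|.$$

*Proof.* For $m=1$ use affine maps onto the intervals of $X$. For $m\ge2$, cylindrical decomposition reduces the problem, up to a null set, to a band

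$$\{x'\in X',\ a_1(x')<x_m<a_2(x')\}.$$

Apply the Yomdin–Gromov lemma to the graph of $(a_1,a_2)$. Each resulting chart $(\psi,\alpha_1,\alpha_2)$ gives a map

$$\Phi_0(y,u)=\big(\psi(y),\ (1-u)\alpha_1(y)+u\alpha_2(y)\big),\qquad y\in(0,1)^{m-1},\ 0<u<1.$$

These maps cover the band and have bounded derivatives. Their absolute Jacobian $\mathcal J(y)=|\det D\psi(y)|\,(\alpha_2-\alpha_1)(y)$ does not depend on $u$. On $\{\mathcal J>0\}$ the fibers of $\Phi_0$ are discrete and have bounded complexity, so they have $O(1)$ points.

The image of $\{\mathcal J\le c\eta\}$ has volume at most $c\eta$. Split the rest into $O(|\log\eta|)$ sets $Y_i$ on which $\mathcal J\asymp2^{-i}$, each of bounded complexity. Apply the induction hypothesis to $Y_i$ with tolerance $c\eta$, and compose the resulting charts with $\Phi_0$ in the $y$ variable. The volume lost over $Y_i$ is $O(c2^{-i}\eta)$, which is summable. ∎

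We now prove the first part of Theorem 3. We may assume that $1/w$ is an integer. We may also assume $F>0$, after adding a constant so small that $k(F)$ changes by at most $w^s$. Put $L=|\log w|$.

Divide the torus into cubes of side $w$. On each cube, $|F-P|\le Aw^s$ for a polynomial $P$ of degree less than $s$. For each of the $O(L)$ relevant dyadic levels $t\ge2Aw^s$, we have $F\asymp t$ on $\{t<P\le2t\}$. Apply Lemma 4 to the rescaled level set, with $\eta=w^s$, and scale the charts back to the cube. For each chart, let $\sigma_j$ be the image under $\Phi$ of the constant density $t\inf|\det D\Phi|$.

By the area formula, the density of $\sigma_j$ is comparable to $F$ on the image of its chart. There are $O(L^d)$ measures per cube. Thus there are $O(L^dw^{-d})$ in total, and

$$F\mathbf 1_{E^c}\,dx\lesssim\sum_j\sigma_j\lesssim L^dF\,dx,\qquad \int_EF\lesssim w^s. \tag{2}$$

Here $E$ consists of the uncovered sets and the points below the lowest level. Since $\|D\Phi\|\lesssim w$, the Poincaré inequality on the unit cube gives

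$$\inf_b\int|u-b|^2\,d\sigma_j\lesssim w^2\int|\nabla u|^2\,d\sigma_j. \tag{3}$$

Let $\chi$ minimize (1) for $F$, and put $\nu(I)=\int_{\{\chi\in I\}}F$. For a finite union of intervals $I$, test the corrector equation with $\int_0^\chi\mathbf 1_I$. Cauchy–Schwarz gives

$$\int_{\{\chi\in I\}}F|\nabla\chi|^2\le\nu(I). \tag{4}$$

We show that $\nu$ concentrates on a short set, by an iteration in the manner of Gromov and Milman [11]. Let $b_j$ be a median of $\chi$ under $\sigma_j$. Let $\Psi$ be a piecewise linear function vanishing at every $b_j$. Both $\Psi(\max(\chi,b_j))$ and $\Psi(\min(\chi,b_j))$ vanish on at least half the mass of $\sigma_j$. For these two functions, (3) therefore holds without subtracting a constant. Adding the inequalities and using (2) gives

$$\int_{E^c}F\,\Psi(\chi)^2\lesssim L^dw^2\int F\,\Psi'(\chi)^2|\nabla\chi|^2.$$

Let $I_i$ be the open $i\rho$-neighborhood of the set of medians, and take

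$$\Psi(y)=\min\big\{1,\ \big(\rho^{-1}\operatorname{dist}(y,\{b_j\})-i\big)_+\big\}.$$

Then (2) and (4) yield

$$\nu(I_{i+1}^c)\le Aw^s+AL^d(w/\rho)^2\,\nu(I_i^c).$$

Choose $\rho\asymp L^{d/2}w$ so that the last coefficient is $1/2$. After $O(L)$ steps we reach a set $I$ with

$$\nu(I^c)\lesssim w^s,\qquad |I|\lesssim L\rho\,L^dw^{-d}\lesssim L^{2d}w^{1-d}.$$

Put $\phi=\int_0^\chi\mathbf 1_I$, so that $\|\phi\|_\infty\le|I|$. By the corrector equation, its excess energy is $\int F|\nabla(\phi-\chi)|^2$. By (4), this is at most $\nu(I^c)$. This proves the first part of Theorem 3.

## 3 Stability in the supremum norm

We repeatedly use the following fact. If $u$ is bounded in $C^\alpha$ and $A$ is large enough, then

$$\sup_{B(x,8r)}|u|\ge\Delta\ge Ar^\alpha\quad\Longrightarrow\quad\big|\{|u|\ge c\Delta\}\cap B(x,r)\big|\ge cr^d. \tag{5}$$

It follows from Taylor's theorem and the equivalence of norms on polynomials of bounded degree. We also use Glaeser's inequality $|\nabla F|^2\le2\|D^2F\|_\infty F$ for nonnegative $F$ [12].

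Assume $s>2$. Let $F>0$ and $a$ be bounded in $C^s$, with $|a|\le F$. Let $\tau(x)$ be the largest radius $r\le c_0F(x)^{1/s}$ such that $F(x)/2\le F\le2F(x)$ on $B(x,r)$. The fixed constant $c_0$ is small enough that $\tau(x)\le1/4$. By Glaeser's inequality,

$$F(x)^{1/2}\lesssim\tau(x)\lesssim F(x)^{1/s}.$$

Vitali's lemma gives finitely many points $x_i$, with $\tau_i=\tau(x_i)$, such that the balls $B(x_i,\tau_i/6)$ are disjoint and the balls $B(x_i,\tau_i/2)$ cover the torus. Put

$$\Delta_i=\sup_{B(x_i,\tau_i/2)}|a|,\qquad G=\sum_i\tau_i^{d-2}\Delta_i.$$

**Lemma 5.** *If $G\le\bar G$ and $\bar G$ is small, then $k(F+a)-k(F)\lesssim\bar G^\theta|\log\bar G|^{4d}$.*

*Proof.* Take $w=\bar G^{1/(s+2d-2)}$ and $N=Aw^{1-d}|\log w|^{2d}$. Let $\phi$ minimize the $F$-energy subject to $|\phi|\le N$. By Theorem 3 its energy is at most $k(F)+O(w^s)$.

For a cutoff $0\le\zeta\le1$ and $0<t<1$, the function $(1-t\zeta^2)\phi$ is admissible. Hence $\int F(e+\nabla\phi)\cdot\nabla(\zeta^2\phi)\le0$, and so

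$$\|\zeta(e+\nabla\phi)\|_{L^2(F)}\le\|\zeta\|_{L^2(F)}+2N\|\nabla\zeta\|_{L^2(F)}.$$

The coefficient varies by at most a factor of four on $B(x_i,\tau_i)$. Therefore

$$\int_{B(x_i,\tau_i/2)}|e+\nabla\phi|^2\lesssim N^2\tau_i^{d-2}.$$

Using $\phi$ as a competitor for $F+a$ gives $k(F+a)-k(F)\lesssim w^s+N^2G$. ∎

To bound $G$ we count the balls. For dyadic $t$ and $\tau$, let $Y$ be the set where $t/2<F(x)\le t$ and $\tau/2<\tau(x)\le\tau$. When $Y$ is nonempty, define a length $v$ by

$$v^{s-2}=t/\tau^2,\qquad\text{so that}\qquad t^{1/s}\lesssim v\lesssim1. \tag{6}$$

**Lemma 6.** *For $\tau\le r\le1$, an $r$-separated subset of $Y$ has $O(r^{1-d}/v)$ points.*

*Proof.* If $r>cv$, the trivial bound $O(r^{-d})$ suffices. Suppose $r\le cv$ with $c$ small, and let $x\in Y$. Then $\tau^s\le c^{s-2}t$, so the cap in the definition of $\tau(x)$ is not attained. Thus $F$ differs from $F(x)$ by at least $F(x)/2$ somewhere within distance $\tau(x)$.

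Put $H=\sup_{B(x,4r)}\|D^2F\|$. Nonnegativity gives

$$|\nabla F(x)|\le F(x)/\rho+H\rho/2,\qquad 0<\rho\le4r.$$

Take $\rho=4\tau(x)$ and apply Taylor's theorem on $B(x,\tau(x))$. This gives $F(x)\le10H\tau(x)^2$, and hence $H\gtrsim v^{s-2}$. Taking $\rho=r$ then gives $|\nabla F|\lesssim Hr$ on $B(x,r)$.

Choose a dyadic $h$ with $H\asymp h^{s-2}$, so that $v\lesssim h\lesssim1$. Apply (5) to the second derivatives, with $\alpha=s-2$. For some $i,j$, a fixed fraction of $B(x,r/2)$ lies in

$$Z_h^{ij}=\big\{|\partial_{ij}F|\ge c_1h^{s-2},\ |\partial_jF|\le Ah^{s-2}r\big\}.$$

We claim that $|Z_h^{ij}|\lesssim r/h$. Divide a circle parallel to $e_i$ into $O(1/h)$ intervals, on each of which $\partial_{ij}F$ is within $c_1h^{s-2}/4$ of a polynomial $P$ of bounded degree. In one such interval, $\{|P|\ge c_1h^{s-2}/2\}$ has $O(1)$ components, and these contain the points of $Z_h^{ij}$. On each component, $\partial_jF$ is monotone with slope at least $c_1h^{s-2}/4$ in absolute value. Each therefore meets $Z_h^{ij}$ in length $O(r)$. Fubini's theorem proves the claim.

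The balls $B(x,r/2)$ about separated points are disjoint. Hence $O(r^{1-d}/h)$ of the points have a given $h$. Sum over dyadic $h\gtrsim v$. ∎

The centers $x_i$ in $Y$ are $\tau/6$-separated. By Lemma 6 and (6),

$$\sum_{x_i\in Y}\tau_i^{d-2}\lesssim\frac1{\tau v}=t^{-1/2}v^{s/2-2}\lesssim t^{\mu-1}. \tag{7}$$

Take $F=f+\epsilon$ and $a=\epsilon$. There are $O(|\log\epsilon|^2)$ nonempty classes, all with $t\ge\epsilon$, so $G\lesssim\epsilon^\mu|\log\epsilon|^2$. Apply Lemma 5 at the levels $2^{-j}\epsilon$ and sum over $j\ge1$. The result is

$$k(f+\epsilon)-k(f)\lesssim\epsilon^{\theta\mu}|\log\epsilon|^\kappa. \tag{8}$$

For $s=2$, take $\phi$ from Theorem 3 with $F=f$ and $w=|\log\epsilon|^{-1/(2d)}$. Let $\zeta$ vanish on $\{f\le\epsilon^{1/2}\}$, equal one on $\{f\ge\epsilon^{1/4}\}$, and be affine in $\log f$ in between. Glaeser's inequality gives $f|\nabla\zeta|^2\lesssim|\log\epsilon|^{-2}$. Write

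$$e+\nabla(\zeta\phi)=\zeta(e+\nabla\phi)+(1-\zeta)e+\phi\nabla\zeta.$$

The triangle inequality in $L^2(f+\epsilon)$ yields

$$k(f+\epsilon)^{1/2}\le(1+\epsilon^{1/2})\big(k(f)+Aw^2\big)^{1/2}+2\epsilon^{1/8}+A\|\phi\|_\infty/|\log\epsilon|.$$

The last term is $O(|\log\epsilon|^{-1/2})$, so $k(f+\epsilon)-k(f)\lesssim|\log\epsilon|^{-1/d}$.

Finally, $\|f-g\|_\infty\le\epsilon$ implies $k(g)\le k(f+\epsilon)$, and the same holds with $f$ and $g$ exchanged. This proves the upper bounds in Theorem 2.

## 4 Upper estimation bound

Call $R$ a test set if

$$R=\{x\in Q:\ p_1(x)\ge0,\ p_2(x)\ge0\}.$$

Here $Q\subset[0,1)^d$ is a dyadic cube of side at least $1/n$. The polynomials $p_1,p_2$ have degree at most $s_+$ and coefficients in $n^{-2}\mathbb Z\cap[-n,n]$. There are $n^{O(1)}$ test sets.

Put $\delta=A_0\log n/n$, and let $\mathbb P_n$ be the empirical law. Call a density $g$ feasible if

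$$\Big|\mathbb P_n(R)-\int_Rg\Big|\le\Big(\delta\int_Rg\Big)^{1/2}+\delta\qquad\text{for every test set }R.$$

For large $A_0$, Bernstein's inequality and a union bound show that the true density is feasible with probability at least $1-1/n$.

For $s'\in[2,s_+]$, let $\mathcal G_{s'}$ be the set of feasible densities in $\bigcup_{s'\le s''\le s_+}\mathcal F^0_{s''}$. Define

$$\widehat T=\sup_{s':\,\mathcal G_{s'}\ne\emptyset}\ \inf_{g\in\mathcal G_{s'}}T_C(g),$$

with $\widehat T=0$ if all the sets are empty. This estimator is bounded. It is measurable because it depends on finitely many counts.

The sets $\mathcal G_{s'}$ are nested. If the true density belongs to $\mathcal G_s$, then $\widehat T$ lies between the infimum and the supremum of $T_C$ on $\mathcal G_s$. Members of $\mathcal G_s$ are bounded in $C^s$, and the failure event contributes $O(n^{-1/2})$ to the risk. It therefore suffices to bound $k(g)-k(f)$ for $f,g\in\mathcal G_s$.

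For $s=2$, put $\Delta=\|f-g\|_\infty$. Either $\Delta\lesssim1/n$, or there is a dyadic test cube of side comparable to $\Delta$ on which $f-g$ has one sign and size at least $\Delta/2$. In both cases $\Delta^{d+1}\lesssim\delta^{1/2}$, and the bound of Section 3 gives the stated rate.

For $s>2$ we need a finer estimate of $G$.

**Lemma 7.** *In the setting of Section 3, suppose that $F\ge1/n$ and*

$$\Big|\int_Ra\Big|\le2\Big(\delta\int_RF\Big)^{1/2}+2\delta\qquad\text{for every test set }R. \tag{9}$$

*Then $G\lesssim\delta^\lambda(\log n)^3$.*

*Proof.* By (7), the balls with $\Delta_i\le1/n$ contribute $O(n^{-\mu}\log^2n)$. This suffices because $\mu\ge\lambda$.

Group the other balls into $O(\log^3n)$ classes, according to $t$, $\tau$ and a dyadic $\Delta$ with $\Delta/2<\Delta_i\le\Delta$. Fix a nonempty class and let $S$ be its contribution to $G$. Since $|a|\le F$, we have $\Delta\le4t$. Put $\ell=c_1\Delta^{1/s}$ with $c_1$ small. Then $\ell\lesssim v$ by (6).

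Let $X=\{|a|\ge c\Delta,\ F\le2t\}$, with a fixed $c$ small enough for the uses of (5) below. We first show that

$$|X\cap B(x,2\ell)|\lesssim V:=\delta t/\Delta^2\qquad\text{for every }x. \tag{10}$$

Cover the ball by $O(1)$ dyadic cubes whose side is a small fixed multiple of $\ell$. On each cube $Q$, both $a$ and $F$ are within a small multiple of $\Delta$ of their Taylor polynomials. This remains true after rounding the coefficients to $n^{-2}\mathbb Z$, since $\Delta\ge1/n$. Hence each of the two sets $X\cap Q\cap\{\pm a>0\}$ lies in a test set $R$ on which $\pm a\ge c\Delta/4$ and $F\le4t$. Now (9) gives $\Delta|R|\lesssim(\delta t|R|)^{1/2}+\delta$, which proves (10).

Define

$$S_1=\ell^{s/2}v^{s/2-2},\qquad S_2=\delta\,\ell^{1-s-d}v^{s-3}.$$

We show that $S\lesssim S_1^{1-\lambda}S_2^\lambda$.

Suppose first that $\tau\le\ell$. By (7) and $t\gtrsim\Delta$, we have $S\lesssim\Delta t^{-1/2}v^{s/2-2}\lesssim S_1$. By (5), a fixed fraction of each of the disjoint balls $B(x_i,\tau_i/6)$ in the class lies in $X$. Thus (10) allows only $O(V\tau^{-d})$ centers in a ball of radius $\ell$. By Lemma 6, $O(\ell^{1-d}/v)$ such balls cover all the centers. Therefore

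$$S\lesssim\tau^{d-2}\Delta\cdot V\tau^{-d}\cdot\ell^{1-d}/v\asymp S_2.$$

Suppose next that $\tau>\ell$. Apply (5) on a ball of radius $\ell/4$ about a point where some $\Delta_i$ is attained. This ball lies in $B(x_i,\tau_i)$, so (10) gives $\ell^d\lesssim V$. Equivalently, $1\lesssim\delta\tau^2v^{s-2}\ell^{-2s-d}$. Combine this with (7). Since $\lambda<1/2$ and $\tau>\ell$,

$$S\lesssim\frac{\ell^s}{\tau v}\big(\delta\tau^2v^{s-2}\ell^{-2s-d}\big)^\lambda\le\Big(\frac{\ell^{s-1}}v\Big)^{1-\lambda}S_2^\lambda.$$

Moreover $\ell^{s-1}/v=(\ell/v)^{s/2-1}S_1\lesssim S_1$.

In both cases, then,

$$S\lesssim S_1^{1-\lambda}S_2^\lambda=\delta^\lambda\,(\ell/v)^{[s-\lambda(3s+2d-2)]/2}\;v^{\,s-2-\lambda(s+d)}.$$

The definition of $\lambda$ makes the last two exponents nonnegative. Since $\ell\lesssim v\lesssim1$, we obtain $S\lesssim\delta^\lambda$. ∎

Let $f,g\in\mathcal G_s$ and put $F_u=(1-u)f+ug+1/n$. For dyadic $u\le1/2$, take

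$$F=F_u,\qquad a=F_{2u}-F_u=u(g-f).$$

Then $|a|\le u(f+g)\le F$, and feasibility of $f$ and $g$ gives (9). Lemmas 5 and 7 bound $k(F_{2u})-k(F_u)$ by $n^{-\theta\lambda}$ times a power of $\log n$.

Start at a dyadic $u_0\asymp1/n$ and sum these $O(\log n)$ increments. Since $F_{u_0}\le f+A/n$, the remaining difference $k(F_{u_0})-k(f)$ is controlled by (8). Finally $k(g)\le k(F_1)$. Exchanging $f$ and $g$ and varying $e$ proves the upper bounds in Theorem 1.

## 5 Coils and branched barriers

A *wire of width $b$* along a polygonal set is a smooth function with values in $[0,b^s]$. It equals $b^s$ within distance $b$ of the set and vanishes beyond distance $2b$. Mollifying an indicator gives wires bounded in $C^s$. Our coefficients are sums of pieces bounded in $C^s$ whose supports have bounded overlap, so they too are bounded in $C^s$.

Consider a chain of $m$ balls in $\mathbb R^j$ with radii comparable to $b$ and bounded overlap. Suppose that consecutive balls intersect in volume $\gtrsim b^j$, and that $F\gtrsim b^s$ on the chain. By the Poincaré and Cauchy–Schwarz inequalities, the means of $u$ over the first and last balls satisfy

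$$|\bar u_{\rm first}-\bar u_{\rm last}|^2\lesssim m\,b^{2-j-s}\int_{\rm chain}F|\nabla u|^2. \tag{11}$$

**The barrier.** Choose an integer $J\ge0$ and $0<\omega\le1/8$, and put $q=1/2-2\omega$. The square $[-1,1]^2$ has a positive terminal $(-1,0)$ and a negative terminal $(1,0)$. Its four children are the squares of half-side $q$ centered at $(\pm\frac12,\pm\frac12)$. We draw two networks in it.

- The positive network consists of the left, top and bottom sides of $[-1+\omega,1-\omega]^2$ and a horizontal segment to the positive terminal. Vertical segments join its top and bottom sides to the midpoints of the adjacent sides of the children.
- The negative network consists of the segment from $(-\frac12,0)$ to $(1,0)$. Vertical segments join it to the midpoints of the other horizontal sides of the children.

Repeat this pattern in every child, rotated by a right angle so that the signs at the terminals match. Starting from a small fixed half-side $r_0$, generation $j$ has $4^j$ squares of half-side $r_j=r_0q^j$. For $j<J$, lay wires of width $\omega r_j/100$ along both networks.

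Put $r=r_J$. In each square of generation $J$, use normalized coordinates $y\in[-1,1]^2$, and lay wires of width $\omega r/100$ from $(\mp1,0)$ to $(\mp\frac38,0)$. Add $r^sy_1^2\zeta(y)$, where the cutoff $\zeta$ equals one on $[-\frac12,\frac12]^2$ and is supported in $[-\frac34,\frac34]^2$. We call $\{y_1=0\}$ the *gate*. The rectangles $\{\frac14\le\mp y_1\le\frac12,\ |y_2|\le\frac12\}$ are the positive and negative *pads*.

A segment of generation $j$ is at distance at least $\omega r_j/4$ from everything of the opposite sign in generations $j$ and later. The positive and negative parts therefore meet only at the gates. Also, a piece of generation $j$ meets only pieces of generations $j-1$, $j$ and $j+1$.

Attach the two root terminals, by wires of width $\omega r_0/100$, to two fixed discs carrying conductivity at least one. If $d>2$, multiply everything by a fixed cutoff in $x''=(x_3,\dots,x_d)$ that equals one on a fixed cube $Z$. Let $W^\pm$ be the products of the discs with $Z$. From now on, pads are also multiplied by $Z$. Place the whole barrier in a small fixed cube inside $\{0<x_2<1/2\}$, with $W^+$ above $W^-$.

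**The coil.** For small dyadic $w$, take a self-avoiding lattice path $\gamma$ of mesh $w$ in $[\frac12,\frac34]\times[0,\frac12]^{d-2}$. Let it run from the face $x_2=\frac12$ to the face $x_2=\frac34$ in $N\asymp w^{1-d}$ steps, at one step per unit time.

We have $|\gamma(t)-\gamma(t')|\ge3w/8$ whenever $|t-t'|\ge3/4$. Hence the $w/20$-neighborhood of the arc $\{(t,\gamma(t)):0\le t\le N\}$ projects injectively to the torus. Extend the arc at both ends by arcs of bounded length, so that it starts in $W^+$, crosses $x_2=1$, and ends in $W^-+\mathbf z$, where

$$\mathbf z=Ne_1+e_2.$$

Lay a wire of width $w/100$ along it. Add a fixed bump of mass one in a ball disjoint from the rest. Call the resulting coefficient $F_{\mathbf 0}$.

**The leaks.** Choose $0<\ell\le r$, with $\ell=r$ if $s<2$. Near a gate, write $z=ry_1$ for the normal coordinate and $x'$ for the tangential coordinates. On the part of the gates where $|y_2|\le1/2$ and $x''\in Z$, center $M\asymp4^Jr\ell^{1-d}$ disjoint cubes of side $\ell/4$. Place them so that $F_{\mathbf 0}=r^{s-2}z^2$ on each.

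In cube $i$ take a bump $0\le\varphi_i\le\ell^s$ bounded in $C^s$. Let it equal $\ell^s$ on the concentric cube of side $\ell/16$ and be supported in that of side $\ell/8$. For $\xi\in[0,1]^M$ define

$$F_\xi=F_{\mathbf 0}+\sum_i\xi_i\varphi_i.$$

Put

$$\tau_*=\ell^{s/2}r^{1-s/2}\le\ell,\qquad G_*=4^J(r\ell)^{s/2},\qquad R_*=\omega^{-s-2}\Big(\sum_{j=0}^J(4q^s)^{-j/2}\Big)^2.$$

These represent the thickness of a leak, the total conductance of the open leaks, and a bound on the resistance of the two networks.

**Lemma 8.** *We have $K_{F_\xi}=\Gamma(\xi)\,\mathbf z\mathbf z^\top$ for a scalar $\Gamma(\xi)\ge0$. If a fraction $p$ of the $\xi_i$ are nonzero, then $\Gamma(\xi)\lesssim pG_*$. If at least half of the $\xi_i$ are at least $\xi_*>0$, then*

$$\Gamma(\xi)^{-1}\lesssim w^{2-2d-s}+R_*+\big(\xi_*^{1/2}G_*\big)^{-1}.$$

*The constants do not depend on $J,\omega,w,\ell$ or $\xi$.*

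*Proof.* A closed loop in a small neighborhood of the support has homology class $m\mathbf z$, where $m$ is its net number of passages through the coil. If $e\cdot\mathbf z=0$, then $e\cdot x$ has a single-valued branch on this neighborhood, and (1) vanishes. This gives the form of the tensor. Now fix $e$ with $e\cdot\mathbf z=1$.

For the upper bound, choose a Lipschitz function $b(x')$ on the gates, with values between $\varepsilon$ and $\tau_*/8$. Let it equal $\tau_*/8$ over the supports of the bumps with $\xi_i>0$, and $\varepsilon$ away from their cubes. Since $\tau_*\le\ell$, we can take $|\nabla b|\lesssim1$.

Consider the field equal to $-\nabla(z/2b)$ on the layers $|z|<b$, and zero elsewhere. Near the support it is locally a gradient. A loop of class $m\mathbf z$ makes $m$ net crossings of the gates from the negative to the positive side. The field therefore has the same periods as $e$, and it has the form $e+\nabla\phi$ on the support. Its size is $O(1/b)$ on the layers, so its energy is at most a constant times

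$$\int r^{s-2}b\,dx'+pM\ell^{d-1}\ell^s/\tau_*\lesssim pG_*+O(\varepsilon).$$

Here we used $r^{s-2}\tau_*=\ell^s/\tau_*$. Let $\varepsilon\to0$.

For the lower bound take a smooth periodic $\phi$, put $u=e\cdot x+\phi$ on $\mathbb R^d$, and let $\mathcal E$ be its energy on the torus. The coil carries a chain of $O(w^{-d})$ balls. By (11), and the Poincaré inequality on $W^\pm$ at the two ends,

$$|\bar u_{W^-+\mathbf z}-\bar u_{W^+}|^2\lesssim w^{2-2d-s}\mathcal E. \tag{12}$$

In the barrier, fix $x''\in Z$ and let $\mathcal E(x'')$ be the energy of that planar slice. For a square of generation $j$, take the mean of $u$ over the disc of radius $\omega r_j/100$ about its positive terminal. A chain of $O(1/\omega)$ discs joins this disc to the corresponding disc of any child. The chains of different squares in one generation are disjoint. By (11), the squared difference between the means of parent and child, averaged over generation $j$, is

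$$O\big(\omega^{-s-1}(4q^s)^{-j}\mathcal E(x'')\big).$$

The same argument joins the large root disc to the first terminal, and each last terminal to its pad. For these two steps the Poincaré inequality on the large disc or the pad replaces $\omega^{-s-1}$ by at most $\omega^{-s-2}$.

Sum over generations by Minkowski's inequality, integrate in $x''$, and apply the Poincaré inequality on $W^+$. The negative network is treated identically. For the unions $\mathcal P^\pm$ of the pads, we obtain

$$\frac1{|\mathcal P^\pm|}\int_{\mathcal P^\pm}|u-\bar u_{W^\pm}|^2\lesssim R_*\mathcal E. \tag{13}$$

Consider a normal line through the central cube of a bump with $\xi_i\ge\xi_*$. Along it,

$$\int_{-r/2}^{r/2}\frac{dz}{F_\xi}\lesssim(\xi_*\ell^sr^{s-2})^{-1/2}+\frac{r^{2-s}}{\ell}\lesssim\frac{\tau_*}{\xi_*^{1/2}\ell^s}.$$

These lines occupy a fixed fraction of the total gate area, which is comparable to $4^Jr$. By Cauchy–Schwarz, the average of $|u(z,x')-u(-z,x')|^2$ over these lines and over $r/4\le z\le r/2$ is $O\big(\mathcal E/(\xi_*^{1/2}G_*)\big)$. The points involved fill a fixed fraction of $\mathcal P^\pm$. Hence (13) gives

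$$|\bar u_{W^+}-\bar u_{W^-}|^2\lesssim\big(R_*+(\xi_*^{1/2}G_*)^{-1}\big)\mathcal E.$$

Combine this with (12) and the identity $\bar u_{W^-+\mathbf z}-\bar u_{W^-}=1$, and take the infimum over $\phi$. ∎

In particular $K_{F_{\mathbf 0}}=0$. If $e=e_1$ and $\|\phi\|_\infty\le cw^{1-d}$, the left side of (12) is at least $N^2/4$ for small $w$. Thus $\mathcal E\gtrsim w^s$. After normalizing the mass, this proves the converse in Theorem 3.

## 6 Lower bounds for general tensor contrasts

Since $C\ne0$, one of the vectors $v_0=e_i$ or $v_0=e_i+e_j$ with $i\ne j$ has $v_0^\top Cv_0\ne0$. Choose $U\in GL_d(\mathbb Z)$ with $Ue_1=v_0$, from a fixed finite list. Put

$$f_\xi=\frac{F_\xi\circ U^{-1}}{\int F_\xi}.$$

The denominator lies between one and a constant. Hence $f_\xi\in\mathcal F_s^0$ whenever $B\ge B_0(s,d)$, and this fixes $B_0$.

A change of variables in (1) shows that $K_{f_\xi}$ is a multiple of $(U\mathbf z)(U\mathbf z)^\top$, with coefficient comparable to $\Gamma(\xi)$. Since $U\mathbf z=Nv_0+O(1)$, for all sufficiently small $w$ we have

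$$|T_C(f_\xi)|\asymp w^{2-2d}\,\Gamma(\xi). \tag{14}$$

Suppose $s<2$. Fix $w$, and fix $\omega$ so small that $4q^s>1$. Then $R_*\lesssim1$ and $G_*\gtrsim1$, uniformly in $J$. By Lemma 8, $T_C(f_{\mathbf 0})=0$ and $|T_C(f_{\mathbf 1})|\ge c$. On the other hand, $F_{\mathbf 0}\le F_{\mathbf 1}\le F_{\mathbf 0}+r^s$, and $r\to0$ as $J\to\infty$. This proves Theorem 2 for $s<2$. For each fixed $n$, the two product laws approach each other in total variation, which proves Theorem 1 for $s<2$.

Now let $s\ge2$ and take $\omega=1/(J+8)$. Then $r\asymp2^{-J}$. Since $4q^s\le1$ and $G_*\le4^Jr^s$,

$$G_*\asymp\ell^{s/2}r^{s/2-2}\lesssim1,\qquad R_*\lesssim(J+8)^{s+4}/G_*. \tag{15}$$

We use two designs. The *branched* design has $\ell=r$ and $G_*\asymp\ell^{s-2}$. The *flat* design has $J=0$ and $G_*\asymp\ell^{s/2}$.

For Theorem 2 take $\ell^s\asymp\epsilon$, with a small implicit constant. One of the designs has $G_*\asymp\epsilon^\mu$. Choose $w^{s+2d-2}\asymp G_*|\log\epsilon|^{-s-4}$. Lemma 8 and (15) give $\Gamma(\mathbf 1)\gtrsim w^{s+2d-2}$. Hence

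$$\|K_{f_{\mathbf 1}}\|\gtrsim w^s\asymp\big(\epsilon^\mu|\log\epsilon|^{-s-4}\big)^\theta,\qquad K_{f_{\mathbf 0}}=0,\qquad\|f_{\mathbf 1}-f_{\mathbf 0}\|_\infty\le\epsilon.$$

Monotonicity gives the same lower bound for $K_{f_{\mathbf 0}+\epsilon}$. At $s=2$ we have $\mu=0$ and $\theta=1/d$. This completes the proof of Theorem 2.

For Theorem 1 we hide the leaks by moment matching, a method used for nonsmooth functionals in [13, 5]. The information in one cube is

$$\mathcal I=2n\int\frac{\varphi_i^2}{F_{\mathbf 1}}\lesssim n\ell^{d-1}\int_{\mathbb R}\frac{\ell^{2s}\,dz}{r^{s-2}z^2+\ell^s}\asymp n\,\ell^{s+d-1}\tau_*.$$

It is bounded in the branched design when $\ell\asymp n^{-1/(s+d)}$, and in the flat design when $\ell\asymp n^{-2/(3s+2d-2)}$. One of these two choices gives $G_*\asymp n^{-\lambda}$. Use that choice, and put

$$m=\lceil\log n\rceil,\qquad \xi_*=(\log n)^{-2s-8},\qquad w^{s+2d-2}\asymp\xi_*^{1/2}G_*.$$

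For polynomials $P$ of degree at most $m$, Markov's derivative inequality gives

$$|P(\xi_*)-P(0)|\le2m^2\xi_*\sup_{[0,1]}|P|.$$

By Hahn–Banach, the functional $P\mapsto P(\xi_*)-P(0)$ is represented by a signed measure $\sigma$ on $[0,1]$ of total variation at most $2m^2\xi_*$. Its positive and negative parts have the same mass $p_*\le m^2\xi_*$. The probability measures

$$\pi_0=\frac{\delta_0+\sigma_+}{1+p_*},\qquad\pi_1=\frac{\delta_{\xi_*}+\sigma_-}{1+p_*}$$

therefore have equal moments through order $m$. Draw the $\xi_i$ independently from one of them.

Under $\pi_0$, with probability at least $9/10$, the fraction of nonzero coordinates is at most $10m^2\xi_*$. Lemma 8 and (14) then give

$$|T_C(f_\xi)|\lesssim w^{2-2d}m^2\xi_*G_*\asymp m^2\xi_*^{1/2}w^s=o(w^s).$$

Under $\pi_1$, with probability $1-o(1)$, at least half of the coordinates equal $\xi_*$. By (15), $R_*\lesssim(\xi_*^{1/2}G_*)^{-1}$. Lemma 8 and (14) then give $|T_C(f_\xi)|\gtrsim w^s$.

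It remains to compare the laws of the data. Observe a Poisson process with intensity $2nF_\xi$. Its restrictions to the $M$ cubes are independent, and the remainder does not depend on $\xi$. In one cube, the likelihood ratios relative to $\xi_i=1$ satisfy

$$\mathbb E\,[L_uL_{u'}]=\exp\big(\mathcal I(1-u)(1-u')\big).$$

Expanding the exponential and using the matched moments gives

$$\Big\|\int L_u\,d(\pi_1-\pi_0)(u)\Big\|_2^2\le\sum_{j>m}\frac{\mathcal I^j}{j!}.$$

The right side decays faster than every power of $n$, while $M\le n^{O(1)}$. Summing over the cubes, the two Poisson mixtures have total variation distance $o(1)$.

Since $\int F_\xi\ge1$, the process has at least $n$ points with probability $1-o(1)$, uniformly in $\xi$. On that event, choose $n$ of them at random and apply $U$. The result is an independent sample from $f_\xi$. Thus the two mixtures of sample laws also have total variation distance $o(1)$.

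Thresholding $|\widehat T|$ at a small multiple of $w^s$ now gives

$$\mathfrak R_n\gtrsim w^s\asymp\big(n^{-\lambda}(\log n)^{-s-4}\big)^\theta.$$

At $s=2$ this is $(\log n)^{-6/d}$. This completes the proof of Theorem 1.

## References

[1] S. Schubr, *Estimating and testing effective conductivity from spatial samples*, Luminary Oddities, November 2026.

[2] V. V. Zhikov, *On an extension of the method of two-scale convergence and its applications*, Sb. Math. 191 (2000), 973–1014.

[3] M. Hairer and E. Pardoux, *Homogenization of periodic linear degenerate PDEs*, J. Funct. Anal. 255 (2008), 2462–2487.

[4] M. Briane, *Optimal conditions of convergence and effects of anisotropy in the homogenization of non-uniformly elliptic problems*, Asymptot. Anal. 25 (2001), 271–297.

[5] Y. Han, J. Jiao, T. Weissman and Y. Wu, *Optimal rates of entropy estimation over Lipschitz balls*, Ann. Statist. 48 (2020), 3228–3250.

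[6] T. Patschkowski and A. Rohde, *Adaptation to lowest density regions with application to support recovery*, Ann. Statist. 44 (2016), 255–287.

[7] Y. Liu, X. Chang and Q. Hu, *Minimax estimation of linear functionals in the Darcy inverse problem*, arXiv:2611.01290 (2026).

[8] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. 264 (1983), 495–515.

[9] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, second edition, Springer, 2006.

[10] G. Binyamini and D. Novikov, *Complex cellular structures*, Ann. of Math. 190 (2019), 145–248.

[11] M. Gromov and V. D. Milman, *A topological application of the isoperimetric inequality*, Amer. J. Math. 105 (1983), 843–854.

[12] G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier 13 (1963), 203–210.

[13] O. Lepski, A. Nemirovski and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields 113 (1999), 221–253.
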